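# Packing Bounds for Linear Queries under Approximate Differential Privacy: A Doubly Logarithmic Loss and Its Necessity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Purification (Lin, Wang, Ma and Wang, 2025) transfers packing lower bounds from pure to $(\varepsilon,\delta)$-differential privacy (DP) when $\delta$ is exponentially small in the output dimension. We study how far this transfer extends for linear queries. Consider any workload over a universe of size at most $N$, where $N\ge10^4$, with any norm, any $\varepsilon\le1$ and any dataset size $n\ge1/\varepsilon$. We prove that packing bounds on the expected error remain valid once $\delta\le\varepsilon/N$, up to a factor $O(\log\log N)$ in the error and in $n$. More precisely, giving up a factor $O(b)$ in $n$, where $b\ge(\log\log N)^2$, leaves a factor $O(\lceil\log\log N/\log b\rceil)$ in the error. We construct workloads for which this trade-off is optimal. On them, at $\varepsilon=1$, pure DP has $\Omega(\log\log N/\log\log\log N)$ times the error of approximate DP, even with $\delta=N^{-\log N}$. The results are information-theoretic and do not give an efficient post-processing algorithm.

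## 1 Introduction

Differential privacy has two standard forms. The original one [DMNS06] bounds every likelihood ratio by $e^\varepsilon$. The approximate one [DKM+06] also allows an additive slack $\delta$.

**Definition 1 (Differential privacy).** A mechanism $\mathcal M$ on $\mathcal X^n$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P[\mathcal M(D)\in A]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in A]+\delta$$
for every event $A$ and all $D,D'$ that differ in one record. The case $\delta=0$ is called *pure* DP.

Lower bounds for pure DP usually come from *packing* [HT10, De12]. An accurate $\varepsilon$-DP mechanism on $n$ records can tell apart only $e^{O(\varepsilon n)}$ well-separated answers, so it suffices to exhibit more than that many. For approximate DP, sharp bounds usually need a fingerprinting argument designed for the workload [BUV14, SU16, LT25].

Lin, Wang, Ma and Wang [LWMW25] proposed to purify the mechanism first and then apply packing. For outputs in $\mathbb R^d$, their post-processing adds noise proportional to $\delta^{1/d}$. Accordingly, their lower bound for mean estimation covers the range $\log(1/\delta)=\tilde\Theta(d)$. They also record a group-privacy proof, due to Xin Lyu, which needs $\delta\lesssim e^{-\varepsilon n}$.

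For general queries, a restriction of this kind is needed. With exponentially small $\delta$, a private mechanism can still reveal $\Omega(n)$ bits about dependent records [De12]. We show that *linear* queries behave differently. For them, it is enough that $\delta$ be inversely proportional to the number of distinct records that the packing uses. This holds even when the dataset is far smaller than the universe. In that regime the usual reduction to data-independent noise [BDKT12] is unavailable, and we prove that the transfer must lose a small but unbounded factor.

### 1.1 Summary of the Results

Throughout, $N$ bounds the size of the universe, $\varepsilon\le1$, and $n\ge1/\varepsilon$.

1. **Packing under approximate DP.** For linear queries in any norm and $\delta\le\varepsilon/N$, packing bounds hold up to $O(\log\log N)$ in the error and in $n$. For larger $\delta$, up to $\varepsilon/(10\log N)^2$, they lose a further factor $\log N/\log(\varepsilon/\delta)$ in $n$ (Theorem 1).
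2. **A matching example.** The trade-off between the two losses is optimal when the loss in $n$ is at least $(\log\log N)^2$ (Theorem 2). The example separates pure from approximate DP for linear queries with $\delta$ far below $1/N$.
3. **Lower bounds with explicit dependence on $\delta$.** One may choose any $\varepsilon/\delta$ records and pack their convex hull (Corollary 5).
4. **Conversions to pure DP.** For Euclidean error, $n\ge d/\varepsilon$ and $\delta\le\varepsilon/N$, pure DP matches approximate DP on the same number of records, up to a factor $O(\log^{3/2}(2d)(\log\log N)^2)$ (Corollary 6). For bounded queries in any norm we get a conversion that also multiplies $n$ by the inverse of the error (Corollary 2).

| Argument | Condition on $\delta$ | Queries |
|---|---|---|
| Group privacy | $\delta\lesssim e^{-\varepsilon n}$ | arbitrary |
| Purification [LWMW25] | $\delta\le e^{-\tilde\Omega(d)}$ | bounded range in $\mathbb R^d$ |
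| Theorem 1, with $O(\log\log N)$ losses | $\delta\le\varepsilon/N$ | linear, any norm and dimension |

*Table 1: When a packing bound applies to an approximate DP mechanism.*

**Technical summary.** Represent a random point $\Theta$ of the packing as the mean of a distribution on the universe. One sample from this distribution carries at most $\log N$ nats about $\Theta$. We reduce this amount in rounds.

Each round first publishes some samples, until each of several fresh samples is only weakly dependent on the others. It then runs the private mechanism on copies of the fresh samples and replaces a sample by a draw from its posterior. Privacy makes the new sample less informative. Accuracy and linearity keep its mean close to $\Theta$. After $O(\log\log N)$ rounds, the published samples account for a constant fraction of the distribution. We recurse on the remaining fraction with a smaller dataset.

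The example has one Reed–Solomon code for each round. Each record can obstruct only a constant number of these codes.

### 1.2 Related Work

Packing and Fano-type bounds are known for pure DP [HT10, De12, ASZ21] and concentrated DP [BS16]. For approximate DP, information bounds are known for independent records [RRST16] and fail for dependent ones [De12]. The records of a random packing point are dependent. Bun et al. [BGH+23] convert approximate to pure DP through replicability, at a cost that depends on the size of the output space.

The closest work on arbitrary workloads is by Nikolov, Talwar and Zhang [NTZ13]. They bound the ratio of pure to approximate mean squared error by $\log(N/d)\,\mathrm{polylog}(d)$, and their guarantees for small datasets lose powers of $\log N$. They allow constant $\delta$, where such a loss is necessary. Recent algorithms [Fit26, Zou26] show that the *worst-case* rates of pure and approximate query release agree when $\log(1/\delta)\asymp\log N$. Our statements concern each workload separately. The separations for counting queries in [HT10, BNS13] need $\log(1/\delta)\ll\log N$.

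Our proofs use several existing ideas:

- Conditioning on samples to reduce dependence is the pinning argument of [Mon08, RT12].
- Posterior resampling was used to analyze DP in [JLN+20].
- Repeating records to bring out $\log(1/\delta)$ is from [SU16].
- Our example builds on De's use of codes for nonlinear queries [De12] and on thresholded histograms [KKMN09].

## 2 Main Result: Converting Approximate DP to a Packing Bound

**Notations.** Logarithms are natural, and $c,C$ denote positive universal constants. A *workload* is a map $q:\mathcal X\to\mathbb R^d$, where $\mathbb R^d$ carries an arbitrary norm with closed unit ball $\mathbb B$. For a measure $\mu$ on $\mathcal X$, put $q(\mu)=\sum_x\mu(x)q(x)$. For a dataset $D$, let $q(D)$ be the average of $q$ over its records. The *error* of $\mathcal M$ is $\sup_D\mathbb E\|\mathcal M(D)-q(D)\|$.

Let $K=\operatorname{conv}q(\mathcal X)$ and $U=K-K$. We write $\operatorname{Pack}(K,t)$ for the largest number of points of $K$ at pairwise distance greater than $t$.

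**Assumption 1.** We have $|\mathcal X|\le N$, $N\ge16$, $0<\varepsilon\le1$, $n\ge1/\varepsilon$ and $0<\delta\le\varepsilon/(10\log N)^2$. Some $(\varepsilon,\delta)$-DP mechanism $\mathcal M$ on $\mathcal X^n$ has error at most $\alpha$, where $\alpha>0$.

Put
$$L=\log(\varepsilon/\delta),\qquad \kappa=\max\{1,(\log N)/L\}.$$
If $N\ge10^4$ and $0<\delta\le\varepsilon/N$, then the condition on $\delta$ holds and $\kappa=1$.

**Theorem 1.** Under Assumption 1, for every integer $r\ge1$,
$$\log\operatorname{Pack}(K,\,1360\,r\alpha)\;\le\;C\,r\,(\log N)^{1/r}\,\kappa\,\varepsilon n .$$

The proof is in Appendix B. Taking $r=\lceil\log\log N\rceil$ gives the losses in Table 1. Other choices of $r$ exchange one loss for the other.

**Corollary 1 (Trade-off).** Under Assumption 1, let $N\ge10^4$, $\delta\le\varepsilon/N$ and $b\ge(\log\log N)^2$. Then
$$\log\operatorname{Pack}\Big(K,\;C\Big\lceil\frac{\log\log N}{\log b}\Big\rceil\alpha\Big)\le Cb\,\varepsilon n .$$

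A bound on packings also yields a pure DP mechanism.

**Corollary 2 (Conversion to pure DP).** Under Assumption 1, suppose that $\|q(x)\|\le1$ for all $x$. For every integer $r\ge1$ and every $n'\ge\kappa(\log N)^{1/r}n/\alpha$, there is an $(\varepsilon,0)$-DP mechanism on $\mathcal X^{n'}$ with error $O(r\alpha)$.

**Remark.** A factor of order $\kappa$ is needed in Theorem 1. Take $\varepsilon=1$, a fixed $r$, a small $\delta\ge1/N$, and the $N$ point queries with the $\ell_\infty$ norm. The thresholded histogram [KKMN09] has error below $1/(1360r)$ with $n=O(\log(1/\delta))$. The left side of Theorem 1 is then at least $\log N=\Omega(\kappa n)$.

## 3 Technical Lemma: from Privacy to Less Informative Samples

We work under Assumption 1 in this section. For $m\le n$, padding with a fixed record turns $\mathcal M$ into an $(\varepsilon,\delta)$-DP mechanism $\mathcal M_m$ on $\mathcal X^m$. Its error is at most $\alpha_m=\alpha n/m$ (Appendix A).

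**Definition 2.** Let $\Theta$ be a random point of $K$ with finite support. A *representation* of $\Theta$ consists of a finite-valued random variable $Z$, jointly distributed with $\Theta$, and a distribution $\mu=\mu_{\Theta,Z}$ on $\mathcal X$. With $x\sim\mu$, we define three quantities:

- the *rate* is $I(\Theta;Z)$;
- the *leakage* is $I(\Theta;x\mid Z)$;
- the *distortion* is $\mathbb E\|\Theta-q(\mu)\|$.

The following procedure is used only in the analysis.

> **Algorithm 1: Pin and resample**
>
> **Input:** a representation $(Z,\mu)$, integers $1\le m\le n$ and $p\ge1$, and a real $a\in[1,L/2]$.
>
> 1. Set $k=\lfloor a/\varepsilon\rfloor$ and $s=\lceil m/k\rceil$. Split the $m$ positions into $s$ groups of size at most $k$. Let $\gamma_j$ be the fraction of positions in group $j$.
> 2. Given $(\Theta,Z)$, draw a sample $x$ and blocks $T_1,\dots,T_p$ of $s-1$ samples each, all independently from $\mu$.
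> 3. (*Pin.*) Choose the index $i$ that minimizes $I(x;T_i\mid Z,T_{<i})$. Set $Z'=(Z,T_{<i})$.
> 4. Draw fresh $x_1,\dots,x_s$ independently from $\mu$. Form $D$ by filling group $j$ with copies of $x_j$. Let $Y=\mathcal M_m(D)$.
> 5. (*Resample.*) Let $\pi_j$ be the conditional law of $x_j$ given $(Y,Z')$. Set $\pi=\sum_j\gamma_j\pi_j$ and $\mu'=\mathbb E[\pi\mid\Theta,Z']$.
>
> **Output:** the representation $(Z',\mu')$.

**Lemma 3 (One round).** Suppose that the input has leakage at most $\ell$. Let $\nu=\mathbb E[\mu'\mid Z']$. Then:

1. The rate increases by at most $2p\,\varepsilon m\,\ell/a$.
2. The new leakage is at most $\ell/p+2a$.
3. The distortion increases by at most $2\alpha_m$.
4. $\mathbb E\|(e^{-a}\nu-\mu')_+\|_1\le\sqrt{\ell/(2p)}+e^{-a}/27$.

Part 3 has no term for sampling error, because $\mu'$ averages over the fresh samples. This is where we use linearity, and it is why neither the norm nor the dimension matters.

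With $a$ a constant fraction of $\ell$ and $p$ a constant, a round reduces the leakage by a constant factor and costs $O(\varepsilon m)$ in rate. Once the leakage is constant, part 4 says that $\mu'$ nearly contains $\nu/e$, which depends only on $Z'$. This gives the next lemma.

**Lemma 4 (Shrinking).** Let $r\ge1$ be an integer, let $G=r(\log N)^{1/r}\kappa$, and let $1/\varepsilon\le m\le n$. For every finite list of points of $U$, some translate of
$$\tfrac56U+48\,r\alpha_m\mathbb B$$
contains at least an $e^{-C_0G\varepsilon m}$ fraction of the list. Here $C_0$ is a universal constant.

*Proof sketch of Theorem 1.* Apply Lemma 4 repeatedly, with $m\approx0.9^jn$ at step $j$. The exponents form a geometric series. So do the errors, because step $j$ acts on a copy of $U$ scaled by $(5/6)^j$. In the end an $e^{-O(G\varepsilon n)}$ fraction of the packing lies in one ball of radius $O(r\alpha)$. Full proofs of both lemmas and of the theorem are in Appendix B.

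## 4 Tightness: Linear Queries That Resist Purification

**Theorem 2.** Let $N\ge16$, let $b\ge\max\{2,\log\log N\}$ be an integer, and suppose that
$$r=\Big\lfloor\frac{\log\log N}{15\log b}\Big\rfloor\ge2 .$$
There are a universe of size at most $N$, a workload $q:\mathcal X\to[0,1]^d$ with the $\ell_\infty$ norm, and a dataset size $n$ with the following properties.

1. Some $(1,N^{-\log N})$-DP mechanism on $n$ records has error at most $9/r$.
2. $\log\operatorname{Pack}(K,1/2)\ge2bn$.
3. For $n\le n'\le bn$, every $(1,0)$-DP mechanism on $n'$ records has error greater than $1/8$.

Apply this theorem with a constant multiple of $b$. It shows that the factor $\log\log N/\log b$ in Corollary 1 is optimal up to a constant, whenever that factor exceeds a fixed constant. The two ends of the trade-off are as follows.

- With $b=\mathrm{poly}(\log\log N)$, pure DP needs $\Omega(\log\log N/\log\log\log N)$ times the error.
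- If the error may grow only by a constant factor $A\ge1$, then $(\log N)^{c/A}$ times as many records do not suffice.

**Construction.** Set $B=512\,br^4$ and $n=B^{50r}$. For $j\in[r]$, let $\mathbb F_j$ be the field with $2^{B^j}$ elements. Since $n\le2^B$, we can identify $[n]$ with a subset of each field. The universe is
$$\mathcal X=[n]\times\mathbb F_1\times\dots\times\mathbb F_r .$$
The *level-$j$ prefix* of $x=(i,y_1,\dots,y_r)$ is $x^{(j)}=(i,y_1,\dots,y_j)$.

There is one query for each message $w\in\{0,1\}^{4bn}$. Read $w$ as the coefficient list of a polynomial $f_{w,j}$ over $\mathbb F_j$ of degree less than $k_j=4bn/B^j$. Define
$$x_{w,i}=(i,f_{w,1}(i),\dots,f_{w,r}(i)),\qquad \mathcal C_j(w)=\{x_{w,i}^{(j)}:i\in[n]\},$$
$$q_w(x)=\frac1r\sum_{j=1}^r\mathbf 1\big[x^{(j)}\in\mathcal C_j(w)\big].$$

*Proof sketch of Theorem 2.* The datasets $(x_{w,i})_{i\in[n]}$ form the packing. The approximate DP mechanism handles large prefix counts with Laplace noise. Small counts can agree substantially with only a few codewords, so a thresholded histogram releases their contribution. Intermediate counts are ignored.

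The range of intermediate counts moves up with $j$, while the count of a given record's prefix can only move down. Each record is therefore ignored, in effect, at only $O(1)$ of the $r$ levels. The full proof is in Appendix C.

## 5 Packing as a Tool for Approximate DP Lower Bounds

A mechanism stays private and accurate when its universe is restricted. Theorem 1 therefore applies to universes of any size.

**Corollary 5.** Let $\varepsilon\le1$, $n\ge1/\varepsilon$, $N\ge10^4$, $\delta\le\varepsilon/N$ and $\Lambda=\log\log N$. Let $S$ be a set of at most $N$ records from an arbitrary universe. Suppose that $\log\operatorname{Pack}(\operatorname{conv}q(S),t)\ge H>0$. Then every $(\varepsilon,\delta)$-DP mechanism on $n$ records has error at least
$$\frac{c\,t}{\Lambda}\,\min\Big\{1,\frac{H}{\Lambda\,\varepsilon n}\Big\}.$$

The volume bound of Hardt and Talwar is a packing bound, and their mechanism nearly attains it. This gives a conversion that does not increase $n$.

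**Corollary 6.** Let the norm be Euclidean. Let $|\mathcal X|\le N$, $N\ge10^4$, $\varepsilon\le1$, $\delta\le\varepsilon/N$ and $n\ge d/\varepsilon$. If an $(\varepsilon,\delta)$-DP mechanism on $n$ records has error $\alpha$, then some $(\varepsilon,0)$-DP mechanism on $n$ records has error
$$O\big(\log^{3/2}(2d)\,(\log\log N)^2\big)\,\alpha .$$

In this range of $\delta$, the dependence on $N$ improves on the factor $\sqrt{\log(N/d)}$ that [NTZ13] give for root-mean-square error.

Finally, we return to the mean estimation problem of [LWMW25, Section 7].

**Corollary 7.** Let $\mathcal X=\{\pm1/\sqrt d\}^d$ and $q(x)=x$, with the Euclidean norm and $d$ sufficiently large. Let $\varepsilon\le1$, $n\ge d/\varepsilon$, $0<\delta\le\varepsilon/d^2$ and $L_*=\min\{d,\log(\varepsilon/\delta)\}$. Every $(\varepsilon,\delta)$-DP mechanism has error
$$\Omega\Big(\frac{\sqrt{dL_*}}{\varepsilon n\log^2L_*}\Big).$$

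This last bound is only an illustration of the method. Steinke and Ullman [SU16] obtained the sharp $\sqrt{d\log(1/\delta)}$ dependence from fingerprinting codes. Corollary 7 shows that packing nearly recovers it all the way up to polynomially small $\delta$. The proofs for this section are in Appendix D.

## 6 Conclusion and Limitation

For linear queries, packing bounds extend to approximate DP once $\delta\le\varepsilon/N$, in every norm and for every $n\ge1/\varepsilon$. The loss is doubly logarithmic in $N$ and cannot be made constant.

Our bounds concern expected error. The conversions to pure DP build a new mechanism, which need not be efficient, and Corollary 2 loses a factor $1/\alpha$ in the dataset size. The example uses exponentially many queries in $n$. We have not determined the optimal trade-off for $b<(\log\log N)^2$.

## References

- [ASZ21] J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT 2021.
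- [BDDW08] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.
- [BDKT12] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC 2012.
- [BGH+23] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable. STOC 2023.
- [BNS13] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM 2013.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [De12] A. De. Lower bounds in differential privacy. TCC 2012.
- [DKM+06] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves. EUROCRYPT 2006.
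- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [Fit26] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [JLN+20] C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, M. Shenfeld. A new analysis of differential privacy's generalization guarantees. ITCS 2020.
- [KKMN09] A. Korolova, K. Kenthapadi, N. Mishra, A. Ntoulas. Releasing search queries and clicks privately. WWW 2009.
- [KL25] B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *GAFA*, 2025.
- [LT25] X. Lyu, K. Talwar. Fingerprinting codes meet geometry. STOC 2025.
- [LWMW25] Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. NeurIPS 2025.
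- [Mon08] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
- [RRST16] R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS 2016.
- [RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
- [SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.
- [Zou26] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.

## Appendix A. Preliminaries

Assumption 1 is in force in Appendices A and B. Put $\eta=e^{-L/2}$. Then $\eta\le1/(10\log N)\le1/27$, and $L>6$.

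**Padding.** Fix $x_0\in\mathcal X$. For $D\in\mathcal X^m$, let
$$\mathcal M_m(D)=\tfrac nm\,\mathcal M(D,x_0,\dots,x_0)-\tfrac{n-m}m\,q(x_0).$$
This mechanism is $(\varepsilon,\delta)$-DP and has error at most $\alpha_m=\alpha n/m$.

**Group privacy.** Let $1\le a\le L/2$. If $D$ and $D'$ differ in at most $k=\lfloor a/\varepsilon\rfloor$ records, then
$$\mathbb P[\mathcal M_m(D)\in A]\le e^a\,\mathbb P[\mathcal M_m(D')\in A]+\eta. \tag{1}$$
Indeed, iterating Definition 1 gives the additive term $\delta(e^{k\varepsilon}-1)/(e^\varepsilon-1)\le\delta e^a/\varepsilon\le\eta$. Note also that $k\ge a/(2\varepsilon)$.

**Lemma 8.** Let $x$ be a random element of $\mathcal X$, and let $Y$ have law $P_u$ given $x=u$. Suppose that $a\ge1$ and $P_u(A)\le e^aP_{u'}(A)+\eta$ for all $u,u',A$. Then $I(x;Y)\le2a$.

*Proof.* Fix $u_0$. Write $P_u=P_u^0+P_u^1$, where $P_u^0$ is the minimum of the measures $P_u$ and $e^aP_{u_0}$. Then $P_u^1$ has mass at most $\eta$. Introduce a bit $F$ with $\mathbb P[Y\in A,F=i\mid x=u]=P_u^i(A)$.

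Let $\bar P$ be the average of the nonzero measures $P_u^1$, each normalized to mass one. If there are none, let $\bar P$ be arbitrary. Then $P_u^1\le N\bar P$.

Compare the conditional law of $(Y,F)$ with the law that equals $P_{u_0}/2$ on $\{F=0\}$ and $\bar P/2$ on $\{F=1\}$. The density ratio is at most $2e^a$ on the first event and at most $2N$ on the second. Mutual information is at most the expected divergence from any fixed law. Hence
$$I(x;Y)\le I(x;Y,F)\le\log2+a+\eta\log N\le2a.\qquad\blacksquare$$

**Lemma 9.** The diameter of $K$ is at most $32\,\alpha\varepsilon n$.

*Proof.* Let $k=\lfloor1/\varepsilon\rfloor\le n$, so that $\alpha_k\le2\alpha\varepsilon n$. Suppose that $\|q(u)-q(u')\|>16\alpha_k$, and let $A=q(u)+8\alpha_k\mathbb B$. By Markov's inequality, $\mathcal M_k$ lands in $A$ with probability at least $7/8$ on $k$ copies of $u$. It does so with probability at most $1/8$ on $k$ copies of $u'$. Then (1) with $a=1$ gives $7/8\le e/8+1/27$, which is false. ∎

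## Appendix B. Deferred Proofs in Sections 2 and 3

### B.1 Proof of Lemma 3

**Rate.** Fewer than $p$ blocks are added to $Z$. Each has $s-1\le m/k\le2\varepsilon m/a$ samples. The samples are independent given $(\Theta,Z)$, so each adds at most $\ell$ to the information about $\Theta$. This proves part 1.

**Leakage.** By the chain rule and data processing,
$$\sum_{i=1}^pI(x;T_i\mid Z,T_{<i})=I(x;T_1,\dots,T_p\mid Z)\le I(x;\Theta\mid Z)\le\ell .$$
For the chosen $i$ and every $j$, the triple $(x_j,x_{-j},Z')$ has the same law as $(x,T_i,Z')$. Therefore
$$I(x_j;x_{-j}\mid Z')\le\ell/p. \tag{2}$$

Once $x_{-j}$ and $Z'$ are fixed, changing $x_j$ changes at most $k$ records of $D$. So (1) and Lemma 8 give $I(x_j;Y\mid x_{-j},Z')\le2a$. Adding (2) gives
$$I(x_j;Y\mid Z')\le I(x_j;x_{-j},Y\mid Z')\le\ell/p+2a .$$

All the $x_j$ have the same conditional law given $Z'$. By the tower property this law is $\nu$. Using convexity of the KL divergence twice, the new leakage is
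$$\mathbb E\,\mathrm{KL}(\mu'\|\nu)\le\mathbb E\,\mathrm{KL}(\pi\|\nu)\le\sum_j\gamma_j\,\mathbb E\,\mathrm{KL}(\pi_j\|\nu)=\sum_j\gamma_jI(x_j;Y\mid Z').$$
This proves part 2.

**Distortion.** Since $q(D)=\sum_j\gamma_jq(x_j)$, we have $q(\pi)=\mathbb E[q(D)\mid Y,Z']$. By Jensen's inequality,
$$\mathbb E\|q(\pi)-Y\|\le\mathbb E\|q(D)-Y\|\le\alpha_m .$$
Hence $\mathbb E\|q(\pi)-q(D)\|\le2\alpha_m$. Given $(\Theta,Z')$, the mean of $q(\pi)$ is $q(\mu')$ and the mean of $q(D)$ is $q(\mu)$. A second use of Jensen's inequality gives $\mathbb E\|q(\mu')-q(\mu)\|\le2\alpha_m$. This proves part 3.

**Overlap.** By convexity, it suffices to prove part 4 with $\pi_j$ in place of $\mu'$. Condition on $Z'=z$, and draw $x^*\sim\nu$ independently of everything else. Then
$$\mathbb E\|(e^{-a}\nu-\pi_j)_+\|_1=\sup_A\Big(e^{-a}\,\mathbb P[(x^*,Y)\in A]-\mathbb P[(x_j,Y)\in A]\Big). \tag{3}$$

Let $Y^*$ be the output of $\mathcal M_m$ when group $j$ is filled with $x^*$ instead of $x_j$. Applying (1) conditionally on $(x^*,x_1,\dots,x_s)$ gives
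$$\mathbb P[(x^*,Y)\in A]\le e^a\,\mathbb P[(x^*,Y^*)\in A]+\eta .$$

The pairs $(x^*,Y^*)$ and $(x_j,Y)$ are obtained from $(x^*,x_{-j})$ and $(x_j,x_{-j})$ by the same randomized map. By Pinsker's inequality, their total variation distance is at most $\sqrt{I(x_j;x_{-j}\mid Z'=z)/2}$. So (3) is at most this quantity plus $e^{-a}\eta$. Averaging over $z$ and using (2) and Jensen's inequality proves part 4. ∎

### B.2 Proof of Lemma 4

We first treat a finite list of points of $K$. Let $\Theta$ be a uniformly random entry. Start with a constant $Z$ and any distributions $\mu_\theta$ with $q(\mu_\theta)=\theta$. The rate and distortion are zero, and the leakage is at most $\log N$.

**Step 1: reduce the leakage to 4.** Put
$$g=(\log N)^{1/(2r)}\ge1,\qquad \ell_i=4g^{-i}\log N\quad(0\le i\le2r).$$
Thus $\ell_i\ge\ell_{2r}=4$. For $i=1,\dots,2r$, run Algorithm 1 with
$$p=\lceil2g\rceil\le3g,\qquad a_i=\min\{L/2,\ \ell_i/4\}\ge1 .$$
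By induction, the leakage after round $i$ is at most $\ell_{i-1}/p+2a_i\le\ell_i$. Moreover,
$$\ell_{i-1}/a_i\le\max\{8(\log N)/L,\ 4g\}\le8g\kappa .$$
So each round adds at most $48g^2\kappa\,\varepsilon m$ to the rate, for a total of at most $96\,G\varepsilon m$.

**Step 2: remove a known part.** Run one more round with $a=1$ and $p=20000$. Call the result $(Z,\mu)$. Put $\nu=\mathbb E[\mu\mid Z]$ and $\omega=\|(\nu/e-\mu)_+\|_1$. Lemma 3 gives
$$I(\Theta;Z)\le R:=(96G+160000)\,\varepsilon m,$$
$$\mathbb E\|\Theta-q(\mu)\|\le2(2r+1)\alpha_m\le6r\alpha_m,\qquad \mathbb E\,\omega\le\frac1{100}+\frac1{27e}\le\frac1{40}.$$

The positive and negative parts of $\mu-\nu/e$ have masses $1-1/e+\omega$ and $\omega$. Therefore
$$q(\mu)\in q(\nu)/e+(1-1/e)K+\omega U .$$
By Markov's inequality and a union bound, with probability at least $1/2$,
$$\Theta\in q(\nu)/e+W,\qquad W:=(1-1/e)K+\tfrac1{10}U+24\,r\alpha_m\mathbb B. \tag{4}$$

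**Step 3: find one translate.** Let $\rho=\max_v\mathbb P[\Theta\in v+W]$. The vector $q(\nu)$ is a function of $Z$. So the event (4) has probability at most $\rho$ under the product of the laws of $\Theta$ and $Z$. Data processing for this event gives
$$R\ge\tfrac12\log(1/\rho)-\log2,\qquad\text{that is,}\qquad \rho\ge\tfrac14e^{-2R}.$$

**Step 4: pass to $U$.** Given a list in $U$, write each entry as $y-y'$ with $y,y'\in K$. Apply Steps 1–3 to the list of the $y$'s. Then apply them to the $y'$'s of the surviving entries. At least a $\frac1{16}e^{-4R}$ fraction of the list lies in a translate of
$$W-W=\big(1-\tfrac1e+\tfrac15\big)U+48\,r\alpha_m\mathbb B\subseteq\tfrac56U+48\,r\alpha_m\mathbb B .$$
Since $G\ge1$ and $\varepsilon m\ge1$, this fraction is at least $e^{-C_0G\varepsilon m}$. ∎

### B.3 Proof of Theorem 1

Let $P_0\subseteq K$ be a finite set with pairwise distances greater than $1360\,r\alpha$. Let $J\ge0$ be the least integer with $0.9^J\varepsilon n\le1$. For $j<J$, set $m_j=\lceil0.9^jn\rceil$. Then
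$$1\le\varepsilon m_j\le2\cdot0.9^j\varepsilon n,\qquad \alpha_{m_j}\le0.9^{-j}\alpha .$$

We construct sets $P_0\supseteq P_1\supseteq\dots\supseteq P_J$ such that $P_j$ lies in a translate of $(5/6)^jU+t_j\mathbb B$. For $j=0$ we take $t_0=0$.

Given $P_j$, write each of its points as $v+(5/6)^ju+z$, with a common $v$, with $u\in U$ and with $\|z\|\le t_j$. Apply Lemma 4 to the list of the $u$'s, with $m=m_j$. This gives $P_{j+1}$ with
$$|P_{j+1}|\ge e^{-C_0G\varepsilon m_j}|P_j|,\qquad t_{j+1}=t_j+48\,r\alpha\,(25/27)^j .$$

Summing the geometric series gives $|P_J|\ge e^{-20C_0G\varepsilon n}|P_0|$ and $t_J\le648\,r\alpha$. By Lemma 9 and the choice of $J$, we have $(5/6)^JU\subseteq32\alpha\mathbb B$. Hence $P_J$ lies in a ball of radius $680\,r\alpha$, so $|P_J|\le1$. It follows that $\log|P_0|\le20C_0G\varepsilon n$. ∎

### B.4 Proofs of Corollaries 1 and 2

For Corollary 1, take $r=\lceil2\log\log N/\log b\rceil$. Then $(\log N)^{1/r}\le\sqrt b$. Since $b\ge(\log\log N)^2>4$, we also have $r\le3\sqrt b$. Now apply Theorem 1 with $\kappa=1$.

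For Corollary 2, let $P$ be a maximal packing of $K$ at scale $1360\,r\alpha$. Every $q(D)$ is within that distance of $P$. Run the exponential mechanism [MT07] over $y\in P$ with loss $\|y-q(D)\|$, which has sensitivity at most $2/n'$. This is $(\varepsilon,0)$-DP, and its expected loss exceeds the minimum by at most $4(\log|P|+1)/(\varepsilon n')$. By Theorem 1 and the bound on $n'$, this excess is $O(r\alpha)$. ∎

## Appendix C. Deferred Proof of Theorem 2

**Parameters.** We have $r\le b$, so $b\le B\le b^{14}$. The definition of $r$ and the bound $r\ge2$ give
$$b^{15r}\le\log N\le b^{15(r+1)}\le B^{23r}.$$
Since $B\ge512r^4\ge8192$, we have $\log_2B\le\sqrt B/6$ and $50r\le6\sqrt B$. Hence $n\le2^B$, as the construction requires.

The number of level-$j$ prefixes is at most $2^{B+2B^j}\le e^{3B^j}$. In particular, $\log|\mathcal X|\le3B^r\le b^{15r}\le\log N$.

Distinct polynomials of degree less than $k_j$ agree at fewer than $k_j$ points. Thus
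$$|\mathcal C_j(w)\cap\mathcal C_j(w')|<k_j\qquad(w\ne w'). \tag{5}$$

### C.1 Packing and the pure DP lower bound

Let $n\le n'\le bn$. Let $D_w$ list $x_{w,1},\dots,x_{w,n}$ cyclically until it has $n'$ records. Each record occurs at most $2n'/n$ times. We have $q_w(D_w)=1$, while (5) gives
$$q_w(D_{w'})\le2k_1/n=8b/B<1/2\qquad(w'\ne w).$$
So the $2^{4bn}$ points $q(D_w)$ are pairwise more than $1/2$ apart. This proves part 2.

Suppose that a $(1,0)$-DP mechanism on $n'$ records has error at most $1/8$. On $D_w$ it lands within $1/4$ of $q(D_w)$ with probability at least $1/2$. By group privacy, on any fixed dataset it lands in each of these disjoint balls with probability at least $e^{-bn}/2$. But $2^{4bn}e^{-bn}/2>1$. This contradiction proves part 3.

### C.2 The approximate DP mechanism

Fix a dataset $D$ of size $n$. Let $h_j(u)$ be the number of its records with level-$j$ prefix $u$. Then
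$$q_w(D)=\frac1{rn}\sum_{j=1}^r\ \sum_{u\in\mathcal C_j(w)}h_j(u).$$
Put $\tau_j=B^j/(16br^2)$ for $1\le j\le r+1$. Split each count into three nonnegative parts:
$$h_j(u)=\underbrace{\min\{h_j(u),\tau_j\}}_{\text{light}}+\operatorname{mid}_j(u)+\underbrace{(h_j(u)-\tau_{j+1})_+}_{\text{heavy}} .$$

**Middle parts.** We claim that
$$\sum_j\sum_u\operatorname{mid}_j(u)\le3n. \tag{6}$$
Divide $\operatorname{mid}_j(u)$ equally among the records with prefix $u$. A record $x$ receives nothing at level $j$ if $h_j(x^{(j)})\le\tau_j$. In all cases it receives at most $\min\{1,\tau_{j+1}/h_j(x^{(j)})\}$.

Let $J$ be the last level with $h_J(x^{(J)})>\tau_J$. If there is none, $x$ receives nothing. For $j<J$ we have $h_j(x^{(j)})\ge h_J(x^{(J)})>\tau_J$, so the share of $x$ at level $j$ is at most $B^{j+1-J}$. Its total share is at most $1+\sum_{i\ge0}B^{-i}\le3$. This proves (6).

**Heavy parts.** Release $\tilde h_j(u)=h_j(u)+\operatorname{Lap}(4r)$ for all $j$ and $u$, with independent noise. The counts have $\ell_1$ sensitivity $2r$, so this is $(1/2,0)$-DP.

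Let $E_j=16rB^j$. Except with probability at most $\sum_je^{3B^j}e^{-4B^j}\le1/r$, all noise values at every level $j$ have magnitude at most $E_j$. On this event, $(\tilde h_j(u)-\tau_{j+1})_+$ differs from the heavy part by at most $E_j$.

Since $\tau_{j+1}=2rE_j$, both quantities vanish unless $h_j(u)\ge rE_j$. At most $n/(rE_j)$ prefixes have such a count. So at each level, the heavy parts are estimated with total absolute error at most $n/r$.

**Light parts.** Define
$$\phi_j(w)=\sum_{u\in\mathcal C_j(w)}\min\{h_j(u),\tau_j\}.$$
Replacing one record changes $\phi_j(w)$ by at most $1$.

At each level, fewer than $2r$ messages have $\phi_j(w)>n/r$. To see this, give prefix $u$ the weight $\min\{h_j(u),\tau_j\}$. The total weight is at most $n$. By (5), two sets $\mathcal C_j(w)$ overlap in weight at most $k_j\tau_j=n/(4r^2)$. By inclusion–exclusion, $2r$ such messages would cover weight more than
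$$2n-\binom{2r}{2}\frac n{4r^2}>n,$$
which is impossible.

Hence the vector $v_{j,w}=(\phi_j(w)-n/r)_+$ has at most $2r^2$ nonzero coordinates. Add independent $\operatorname{Lap}(4r^2)$ noise to each nonzero coordinate. Replace every value below $n/r$ by zero, and release the result $\hat v$.

For privacy, fix two neighboring datasets. The coordinates that are nonzero on both have total $\ell_1$ change at most $2r^2$, so releasing them is $(1/2,0)$-indistinguishable. A coordinate that is nonzero on only one dataset has value at most $1$ there. On either dataset, the probability that some such coordinate survives the threshold is at most
$$\zeta=r^2\exp\Big(-\frac{n/r-1}{4r^2}\Big).$$
So $\hat v$ is $(1/2,\delta)$-DP with
$$\delta=(1+e^{1/2})\zeta\le e^{-n/(8r^3)}\le e^{-B^{49r}}\le e^{-(\log N)^2}.$$

For accuracy, all these noise values have magnitude at most $n/r$, except with probability at most $2r^2e^{-n/(4r^3)}\le1/r$. On that event $|\hat v_{j,w}-v_{j,w}|\le2n/r$. Hence $|\hat v_{j,w}-\phi_j(w)|\le3n/r$ for all $j$ and $w$.

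**Output.** For each $w$, answer
$$\frac1{rn}\sum_{j=1}^r\Big(\hat v_{j,w}+\sum_{u\in\mathcal C_j(w)}(\tilde h_j(u)-\tau_{j+1})_+\Big),$$
clipped to $[0,1]$. By composition, the mechanism is $(1,N^{-\log N})$-DP.

With probability at least $1-2/r$, the middle, heavy and light parts contribute at most $3/r$, $1/r$ and $3/r$ to the error of every query. Otherwise the error is at most $1$. The expected error is therefore at most $9/r$. This proves part 1. ∎

## Appendix D. Deferred Proofs for Lower Bounds

### D.1 Proof of Corollary 5

Let $\alpha>0$ bound the error of the mechanism. Restrict it to $S$ and increase $\delta$ to $\varepsilon/N$. Assumption 1 then holds with $\kappa=1$.

Put $r=\lceil\Lambda\rceil$, so that $(\log N)^{1/r}\le e$. For $1/\varepsilon\le m\le n$, Theorem 1 applied to $\mathcal M_m$ gives
$$\log\operatorname{Pack}\big(\operatorname{conv}q(S),\ 1360\,r\alpha n/m\big)\le C_1r\varepsilon m$$
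with a universal constant $C_1$.

Suppose first that $H\ge4C_1r$. Take $m=\min\{n,\lfloor H/(2C_1r\varepsilon)\rfloor\}$. Then $m\ge1/\varepsilon$ and $C_1r\varepsilon m<H$. Hence $1360\,r\alpha n/m>t$, which gives the claim.

If $H<4C_1r$, we use only that the packing has at least two points. Lemma 9 gives $\alpha\ge t/(32\varepsilon n)$, which again implies the claim. ∎

### D.2 Proof of Corollary 6

For a set $A$ in a $k$-dimensional subspace, let $\operatorname{vrad}(A)$ be the radius of the $k$-dimensional Euclidean ball with the same volume. For a symmetric polytope $A\subset\mathbb R^d$, define
$$V(A)=\sup_{k,\Pi}\ k\cdot\operatorname{vrad}(\Pi A),$$
where $\Pi$ ranges over orthogonal projections of rank $k$.

We use the following theorem of Hardt and Talwar [HT10]. For every $F\in\mathbb R^{d\times N}$, there is a mechanism that is $(\varepsilon,0)$-DP on histograms $z$ at $\ell_1$ distance at most one and releases $Fz$ with expected Euclidean error
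$$O\big(\log^{3/2}(2d)\big)\,V(FB_1^N)/\varepsilon .$$
Here $B_1^N$ is the unit $\ell_1$ ball. Their proof assumes the hyperplane conjecture, which has since been proved [KL25].

Take the columns of $F$ to be $q(x)-q(x_0)$, so that $FB_1^N\subseteq U$. Replacing a record moves the histogram by $2$, so we use the parameter $\varepsilon/2$. This gives an $(\varepsilon,0)$-DP mechanism for $q(D)$ with error $O(\log^{3/2}(2d))\,V(U)/(\varepsilon n)$.

It remains to bound $V(U)$. Fix $\Pi$ of rank $k$ with $\operatorname{vrad}(\Pi U)>0$, and put $t=\operatorname{vrad}(\Pi U)/(2e^2)$. The balls of radius $t$ around a maximal $t$-packing $P$ cover $K$. So $|P|^2$ balls of radius $2t$ cover $\Pi U$. Comparing volumes gives $|P|\ge e^k$.

Since $k\le d\le\varepsilon n$, Corollary 5 gives $\alpha\ge c\,k\operatorname{vrad}(\Pi U)/(\Lambda^2\varepsilon n)$. Taking the supremum gives $V(U)=O(\Lambda^2\alpha\varepsilon n)$. ∎

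### D.3 Proof of Corollary 7

We use the restricted isometry property of random sign matrices [BDDW08, Theorem 5.2]. It gives a constant $c_0\in(0,1]$ with the following property. For large $d$ and $1\le s\le c_0d/\log N$, there are $y_1,\dots,y_N\in\{\pm1/\sqrt d\}^d$ such that
$$\Big\|\sum_iz_iy_i\Big\|_2\ge\tfrac12\|z\|_2\qquad\text{for all $2s$-sparse }z .$$

Take $N=\lfloor\min\{\varepsilon/\delta,e^{c_0d}\}\rfloor\ge d^2$ and $s=\lfloor c_0d/\log N\rfloor$. Form $s$ disjoint blocks of $Q=\lfloor N/s\rfloor\ge\lfloor\sqrt N\rfloor$ vectors each.

A greedy choice gives at least $Q^s/(2^sQ^{s/2})\ge Q^{s/4}$ words in $[Q]^s$ at pairwise Hamming distance at least $s/2$. Each word selects one vector from each block. The averages of the selected vectors are pairwise at least $1/(2\sqrt s)$ apart.

Apply Corollary 5 with $S=\{y_1,\dots,y_N\}$, $t=1/(3\sqrt s)$ and $H=\frac s4\log Q=\Omega(d)$. Since $\varepsilon n\ge d$, the error is $\Omega\big(\sqrt{d\log N}/(\Lambda^2\varepsilon n)\big)$. Finally, $\log N=\Theta(L_*)$ and $\Lambda\le\log L_*$. ∎
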